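# A Short Proof of the Limits and Powers of Koopman Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Colbrook, Mezić and Stepanenko proved that the approximate point spectrum of a Koopman operator can be learned in one limit, with error control, if the system preserves measure and has a known modulus of continuity. They also proved that without either assumption, no sequence of algorithms succeeds on every system with probability above 1/2. We give a short, self-contained proof of the whole theorem. Our algorithm reads the spectrum from return times of orbits and needs no dictionary, quadrature or pseudospectrum. Both impossibility results follow from one diagonal argument and two explicit formulas, the formula for the disk being a reflection composed with two twists. We also show that "smooth" in the result for the interval must be understood on the open interval.

**Keywords** – dynamical systems, Koopman operators, spectra, return times, SCI hierarchy

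---

The Koopman operator of a nonlinear system is linear, and its spectrum describes the coherent oscillations of the system. Finite truncations can create spurious eigenvalues and miss true ones, so it matters whether any method recovers the spectrum from data. Colbrook, Mezić and Stepanenko [1, Theorem 2.1] answered this within the Solvability Complexity Index (SCI) hierarchy [2]. They identified two assumptions that together allow convergence in one limit, and showed that neither can be dropped.

Their algorithm extends residual dynamic mode decomposition [3] and imports a passage from pseudospectra to spectra from [4]. Sorg's extensions to $L^p$ spaces [5, 6] also work with dictionaries and quadrature. The lower bounds in [1] are two separate inductive constructions. One rests on a theorem of Brown and Halperin on area-preserving maps [7], and the other on a spectral analysis of interval exchanges. This leads us to ask:

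**Question:** *Can the boundary of one-limit Koopman learning be established by elementary means?*

It can. Two examples contain the ideas.

**Example 1.1.** The doubling map of the circle has points of arbitrarily large period. We shall see that a point of period $p$ puts every $p$th root of unity in the approximate point spectrum, which is therefore the unit circle. No integral has to be computed. ■

**Example 1.2.** A learner reads a binary sequence and guesses whether it has finitely many ones. An adversary supplies zeros until the guess is "finite", then supplies a one, and repeats. The guesses cannot converge to the truth. Both lower bounds reduce to this classical argument (compare [8]). ■

### Summary of Main Results

Let $(\mathcal X,d)$ be a compact metric space with a nonzero finite Borel measure $\omega$. For a continuous map $F:\mathcal X\to\mathcal X$, let $\mathcal K_Fg=g\circ F$ on $L^2(\mathcal X,\omega)$. This operator is bounded for every map considered below. The set to be learned is

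$$\mathrm{Sp}_{\rm ap}(\mathcal K_F)=\Big\{\lambda\in\mathbb C:\inf_{\|g\|=1}\|(\mathcal K_F-\lambda)g\|=0\Big\}.$$

The main theorem of [1], restated as Theorem 2.1, is the union of three results:

- **Theorem B.1:** Under both assumptions, return times give the spectrum in one limit with error control.
- **Theorem B.4:** One limit is not enough for area-preserving homeomorphisms of the disk.
- **Theorem B.5:** One limit is not enough for smooth bi-Lipschitz maps of the interval.

## 2 The One-Limit Barrier

As in [1], an algorithm may sample $F$ adaptively, at any point and to any accuracy. Thus *data for $F$* is a function $D:\mathcal X\times\mathbb N\to\mathcal X$ with

$$d(D(x,j),F(x))\le 2^{-j},$$

and an algorithm reads finitely many of its entries. Convergence of sets is in the Hausdorff metric. Appendix A gives the precise model.

### When is one limit enough?

Let $\alpha:[0,\infty)\to[0,\infty)$ be continuous and increasing with $\alpha(0)=0$. Equip the closed unit disk $\overline{\mathbb D}$ and $[0,1]$ with Lebesgue measure, and set

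$$\begin{aligned}
\Omega^{\alpha,m}_{\mathcal X}&=\{F: F\text{ preserves }\omega,\ d(F(x),F(y))\le\alpha(d(x,y))\text{ for all }x,y\},\\
\Omega_{\mathbb D}&=\{F: F\text{ is an area-preserving homeomorphism of }\overline{\mathbb D}\},\\
\Omega_{[0,1]}&=\{F: F\text{ is a bijection of }[0,1],\ C^\infty\text{ on }(0,1),\ F\text{ and }F^{-1}\text{ are 2-Lipschitz}\}.
\end{aligned}$$

**Theorem 2.1** (Colbrook–Mezić–Stepanenko).

(i) *There are deterministic algorithms $\Gamma_n$ such that, for every $F\in\Omega^{\alpha,m}_{\mathcal X}$ and all data $D$ for $F$,*

$$\lim_{n\to\infty}\Gamma_n(D)=\mathrm{Sp}_{\rm ap}(\mathcal K_F),\qquad \Gamma_n(D)\subset\mathrm{Sp}_{\rm ap}(\mathcal K_F)+B_{2^{-n}}(0).$$

(ii) *Let $\Omega=\Omega_{\mathbb D}$ or $\Omega_{[0,1]}$. For every sequence of probabilistic algorithms $\Gamma_n$, there are $F\in\Omega$ and data $D$ for $F$ with*

$$\mathbb P\Big(\lim_{n\to\infty}\Gamma_n(D)=\mathrm{Sp}_{\rm ap}(\mathcal K_F)\Big)\le\frac12.$$

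*In particular, no deterministic sequence converges to the spectrum throughout $\Omega$.*

**The meaning of "smooth":** The statement in [1] does not say whether smoothness includes the endpoints. The adversarial maps constructed there have slopes that keep switching near the endpoints, so they are not $C^1$ on $[0,1]$. Our definition of $\Omega_{[0,1]}$ follows that construction. This reading is forced: by Proposition B.7, one limit suffices for the maps that are $C^1$ on the closed interval.

**What the algorithm knows:** Besides $d$ and $\alpha$, it uses only a dense sequence in the support of $\omega$. It compares distances and returns a list of integers, which specifies a finite set of roots of unity.

**Exact samples:** Our lower bound on the interval also holds for exact data. On the disk, finite precision is essential. With exact values at adaptively chosen points, the algorithm of Theorem B.1 has no use for $\alpha$ and converges on $\Omega_{\mathbb D}$.

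## 3 Discussion

The table compares the two proofs.

| Part | Ingredients in [1] | Ingredients here |
|---|---|---|
| Algorithm | Orthonormal dictionary, quadrature, singular values, Dini's theorem, Wold decomposition, the conversion from [4] | A telescoping sum and a list of return times |
| Disk | Interpolation lemma based on [7], applied on infinitely many nested annuli | Formula (1) |
| Interval | Annular spectra of interval exchanges, inductive choice of lengths, smoothing | Formula (2) and the spectral radius |
| Probability | Tracked through each construction | Treated once, in Lemma B.3 |

The residual method has advantages that ours lacks. It computes pseudospectra and extends beyond measure-preserving systems. Our algorithm follows long orbits at high precision, and we make no claim about its efficiency. We also do not treat the further classifications in [1, Theorems 2.3–2.5].

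## 4 Methods

For the *upper bound*, we describe the spectrum by the periods of points. Descriptions of this kind are classical [9, 10], and our approximate eigenfunctions are the familiar ones on a Rokhlin tower. Sorg computes spectra of the same form for certain Cantor systems on $L^\infty$ [6, Lemma 4.7]. What we add is a rule that turns uncertain return times into certified output.

For the *lower bounds*, we encode a set $S\subset\mathbb N$ in a map $F_S$. Each sample sees a finite part of $S$, while the spectrum detects whether $S$ is finite. Combinatorial reductions of this type appear in [1, Theorem 2.4] and in [11], which also relates the SCI to the Baire hierarchy. We keep two geometric ideas of [1]: the contrast between an involution and a twist on the disk, and slopes that alternate near an endpoint of the interval. The main saving comes from fixing in advance a countable set that contains every point the algorithms can sample. Lemma B.6 is a standard estimate in interval dynamics (see [12]).

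# Appendix of Proofs

Appendix A fixes the definitions, and Appendices B.1–B.4 prove Theorem 2.1. Appendix B.5 justifies our reading of "smooth" and is not used in that proof.

## A Background

### A.1 Spectra

We use a few textbook facts. The approximate point spectrum of a bounded operator $K$ is compact and contains the boundary of the spectrum. Its largest modulus is therefore the spectral radius $\rho(K)=\lim\|K^n\|^{1/n}$. If $F$ preserves $\omega$, then $\mathcal K_F$ is an isometry, so $\mathrm{Sp}_{\rm ap}(\mathcal K_F)$ lies in the unit circle $\mathbb T$. Continuous functions are dense in $L^2(\mathcal X,\omega)$, and $C(\mathcal X,\mathcal X)$ is separable in the uniform metric.

Write $\mathrm{per}(x)\in\mathbb N\cup\{\infty\}$ for the least $k\ge1$ with $F^k(x)=x$. Write $\mathbb T_p$ for the $p$th roots of unity, and put $\mathbb T_\infty=\mathbb T$. Let $\mathcal M_{\rm H}$ be the space of nonempty compact subsets of $\mathbb C$ with the Hausdorff metric.

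### A.2 Algorithms

The following is the model of [1, Definitions A.3, A.7 and A.12].

**Definition A.1.** A *sequence of probabilistic algorithms* $\Gamma_n$ on $\Omega$ takes as input data $D$ for a map in $\Omega$ and a sequence $\xi$ of fair coin flips, shared by all the $\Gamma_n$. For every $n$ and $D$, and almost every $\xi$, the algorithm $\Gamma_n$ halts after reading finitely many entries of $D$ and $\xi$, and returns an element of $\mathcal M_{\rm H}$. We call this a *run*. Any other input with the same values at those entries gives the same run, that is, the same entries read and the same output. *Deterministic* algorithms do not read $\xi$.

No restriction is placed on the operations performed.

## B Theorems and Their Proofs

### B.1 An upper bound from return times

**Theorem B.1.** *Theorem 2.1(i) holds.*

The proof rests on one lemma.

**Lemma B.2.** *Let $F$ be continuous and measure-preserving, and let $A$ be a dense subset of $\operatorname{supp}\omega$. Then*

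$$\mathrm{Sp}_{\rm ap}(\mathcal K_F)=\overline{\textstyle\bigcup_{x\in A}\mathbb T_{\mathrm{per}(x)}}.$$

*Proof.* Write $K=\mathcal K_F$, and call the right-hand side $Z$. Let $x\in A$, $\lambda\in\mathbb T_{\mathrm{per}(x)}$ and $N\in\mathbb N$. By continuity, there is an open ball $U$ about $x$ such that $U\cap F^{-k}U=\emptyset$ for each $k<N$ with $F^k(x)\ne x$. Put

$$g=\sum_{k=0}^{N-1}\lambda^{-k}K^k\mathbf 1_U .$$

Then $(K-\lambda)g=\lambda^{1-N}K^N\mathbf 1_U-\lambda\mathbf 1_U$ has squared norm at most $4\omega(U)$. On the other hand,

$$\|g\|^2=\sum_{k,l=0}^{N-1}\lambda^{l-k}\,\omega\big(U\cap F^{-|k-l|}U\big)\ge N\omega(U)>0,$$

because a nonzero term has $F^{|k-l|}(x)=x$ and hence $\lambda^{l-k}=1$. Letting $N\to\infty$ gives $\lambda\in\mathrm{Sp}_{\rm ap}(K)$. Thus $Z\subset\mathrm{Sp}_{\rm ap}(K)$.

If the periods on $A$ have no finite bound, then $Z=\mathbb T$ and we are done. Otherwise $Z$ is finite, and $P(t)=\prod_{\lambda\in Z}(t-\lambda)$ is divisible by $t^{\mathrm{per}(x)}-1$ for every $x\in A$. For continuous $g$, the continuous function $P(K)g$ therefore vanishes on $A$, and hence on $\operatorname{supp}\omega$. By density $P(K)=0$, so $\mathrm{Sp}_{\rm ap}(K)\subset Z$. □

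*Proof of Theorem B.1.* Fix a dense sequence $x_1,x_2,\dots$ in $\operatorname{supp}\omega$.

**Step 1: The algorithm.** Finite orbits can be computed to any prescribed accuracy. Indeed, if $y_0=x$ and $y_{k+1}=D(y_k,j)$, then $d(y_k,F^k(x))\le e_k$, where $e_0=0$ and $e_{k+1}=\alpha(e_k)+2^{-j}$. Each $e_k$ is known and tends to zero as $j\to\infty$.

Given $n$, put $N=2^{n+2}$. For each $i\le n$, do the following for $m=n,n+1,\dots$

1. Compute $d(F^k(x_i),x_i)$ to within $2^{-m}$ for $k=1,\dots,N$. Let $\mathcal R$ be the set of $k$ for which the computed value is at most $2^{-m}$.
2. If $\mathcal R=q\mathbb N\cap[1,N]$ for some $q\in\{1,\dots,N+1\}$, set $q_{n,i}=q$ and stop.

The set $\mathcal R$ always contains the set of true return times $\{k\le N:F^k(x_i)=x_i\}$, and equals it for large $m$. That set has the required form, so the loop stops. The output is

$$\Gamma_n(D)=\bigcup_{i\le n}\mathbb T_{q_{n,i}}.$$

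**Step 2: Error control.** Let $p=\mathrm{per}(x_i)$, so that $\mathbb T_p\subset\mathrm{Sp}_{\rm ap}(\mathcal K_F)$ by Lemma B.2. If $p\le N$, then $p\in\mathcal R$. Hence $q_{n,i}$ divides $p$, and $\mathbb T_{q_{n,i}}\subset\mathbb T_p$. If $p>N$, then every point of $\mathbb T$ is within $\pi/N<2^{-n}$ of $\mathbb T_p$.

**Step 3: Convergence.** Fix $i$ and $k$. Since $m\ge n$, for large $n$ we have $k\in\mathcal R$ exactly when $F^k(x_i)=x_i$. Therefore $q_{n,i}=\min(\mathcal R\cup\{N+1\})$ tends to $\mathrm{per}(x_i)$, whether finite or infinite, and $\mathbb T_{q_{n,i}}\to\mathbb T_{\mathrm{per}(x_i)}$.

Given $\varepsilon>0$, Lemma B.2 and compactness show that finitely many of the sets $\mathbb T_{\mathrm{per}(x_i)}$ together form an $\varepsilon$-net of $\mathrm{Sp}_{\rm ap}(\mathcal K_F)$. For large $n$, every point of $\mathrm{Sp}_{\rm ap}(\mathcal K_F)$ is then within $2\varepsilon$ of $\Gamma_n(D)$. With Step 2, this proves convergence. □

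### B.2 One adversary for both lower bounds

**Lemma B.3.** *Let $\Omega$ be a class of continuous maps of $\mathcal X$ with bounded Koopman operators, and let $\mathcal U,\mathcal V\subset\mathcal M_{\rm H}$ be disjoint open sets. Suppose that for every countable $Q\subset\mathcal X$ there are maps $F_S\in\Omega$, indexed by $S\subset\mathbb N$, such that:*

(a) *for each $x\in Q$ there is $m$ such that $F_S(x)$ depends only on $S\cap[1,m]$;*

(b) *$\mathrm{Sp}_{\rm ap}(\mathcal K_{F_S})$ belongs to $\mathcal U$ if $S$ is finite, and to $\mathcal V$ if $S$ is infinite.*

*Then the conclusion of Theorem 2.1(ii) holds for $\Omega$.*

*Proof.* Fix a dense sequence in $\mathcal X$, and let $D_F(x,j)$ be its first term at distance less than $2^{-j}$ from $F(x)$. Given the algorithms $\Gamma_n$, let $Q$ be the set of points sampled in runs on the data $D_F$, $F\in\Omega$.

**Step 1: $Q$ is countable.** This is clear for a machine that chooses each query from the preceding coins and answers, since there are only countably many such histories.

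In the generality of Definition A.1, fix a countable uniformly dense set $\Omega_0\subset\Omega$ and a countable base of $\mathcal X$. Consider a run that reads the entries $D_F(x_i,j_i)=y_i$, $i\le l$. Since $d(F(x_i),y_i)<2^{-j_i}$, we can find $G\in\Omega_0$ and basic sets $B_i\ni x_i$ such that $d(G(x),y_i)<2^{-j_i}$ on $B_i$ and the sets $B_i\times\{j_i\}$ are disjoint. Let $D'=y_i$ on $B_i\times\{j_i\}$, and $D'(x,j)=G(x)$ elsewhere. Then $D'$ is data for $G$ and gives the same run. There are countably many such $D'$, and the run is determined by $n$, $D'$ and a finite string of coins. Hence $Q$ is countable.

**Step 2: Diagonalization.** Take the maps $F_S$ for this $Q$, and put

$$P_n(S)=\mathbb P\big(\Gamma_n(D_{F_S})\in\mathcal U\big).$$

If $P_n(S)>1/2$, then finitely many runs with output in $\mathcal U$ already have total probability above $1/2$. They sample finitely many points of $Q$. By (a), for all large $m$,

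$$S'\cap[1,m]=S\cap[1,m]\quad\Longrightarrow\quad P_n(S')>1/2.\tag{$*$}$$

We may assume that the algorithms succeed on $D_{F_S}$ with probability above $1/2$ for every finite $S$, since otherwise we are done. By (b) and Fatou's lemma, each finite $S$ then has $P_n(S)>1/2$ for all large $n$.

Start with $S_1=\emptyset$. Given the finite set $S_k$, choose $n_k\ge k$ with $P_{n_k}(S_k)>1/2$. Choose $m_k$ as in $(*)$ with $S_k\subset[1,m_k]$, and put $S_{k+1}=S_k\cup\{m_k+1\}$. The union $S=\bigcup_kS_k$ is infinite, and $S\cap[1,m_k]=S_k$. Hence $P_{n_k}(S)>1/2$ for every $k$.

By (b), success on $D_{F_S}$ forces the output of $\Gamma_{n_k}$ to lie outside $\mathcal U$ for all large $k$. By Fatou's lemma, this has probability at most $\liminf_k(1-P_{n_k}(S))\le1/2$. □

If one family satisfies (a) at every point of $\mathcal X$, then Step 1 is unnecessary and Step 2 applies to exact data.

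### B.3 Area-preserving maps of the disk

**Theorem B.4.** *Theorem 2.1(ii) holds for $\Omega_{\mathbb D}$.*

*Proof.* We work in $\mathbb C$. Let $c=1/2$, $E=\{z:|z-c|\le1/4\}$ and $w(r)=\max\{1/4-r,0\}$. For continuous $\varphi:[0,\infty)\to\mathbb R$, define the twist

$$T_\varphi(z)=c+(z-c)\,e^{\mathrm i\,w(r)\varphi(r)},\qquad r=|z-c|.$$

It rotates each circle about $c$ and is the identity outside $E$. Hence $T_\varphi\in\Omega_{\mathbb D}$ and $T_\varphi T_\psi=T_{\varphi+\psi}$. We check the hypotheses of Lemma B.3 for a countable set $Q\subset\{0,z_1,z_2,\dots\}$, where all $z_j\ne0$.

**Step 1: The family.** Consider the reflections $R(z)=e^{\mathrm i\theta}\bar z$ with $\pi/2<\theta<3\pi/2$. They satisfy $|R(c)-c|>1/2$, so $R(E)\cap E=\emptyset$. Put

$$r_j=|z_j-c|,\qquad s_j=|R(z_j)-c|.$$

As $\theta$ varies, $R(z_j)$ moves injectively along a circle about $0$, and this circle meets each circle about $c$ at most twice. By avoiding countably many values of $\theta$, we can thus fix $R$ with $r_i\ne s_j$ for all $i,j$. Choose continuous functions $u_m:[0,\infty)\to[0,1]$ with

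$$u_m(r_j)=1,\qquad u_m(s_j)=0\qquad(j\le m).$$

For a finite or infinite set $S=\{m_1<m_2<\cdots\}$, define

$$\varphi_S=1-\sum_{k=1}^{|S|}2^{-k}(1-u_{m_k}),\qquad \psi_S=\sum_{k=1}^{|S|}2^{-k}u_{m_k},\qquad F_S=T_{\psi_S}^{-1}\,R\,T_{\varphi_S}.\tag{1}$$

The sums converge uniformly, so $F_S\in\Omega_{\mathbb D}$.

**Step 2: Condition (a).** We always have $F_S(0)=0$. If $z_j\in E$, then $F_S(z_j)=RT_{\varphi_S}(z_j)$ depends only on $\varphi_S(r_j)$. If $z_j\notin E$, then $F_S(z_j)=T_{\psi_S}^{-1}R(z_j)$ depends only on $\psi_S(s_j)$. In either case, the terms of the relevant sum with $m_k\ge j$ vanish. So $F_S(z_j)$ depends only on $S\cap[1,j]$.

**Step 3: Condition (b).** The difference $\varphi_S-\psi_S$ is the constant $\varepsilon=2^{-|S|}$. Hence

$$F_S=T_{\psi_S}^{-1}(RT_\varepsilon)T_{\psi_S}$$

has the same periods as $RT_\varepsilon$.

If $S$ is infinite, then $\varepsilon=0$ and the periods are $1$ and $2$. Lemma B.2 gives $\mathrm{Sp}_{\rm ap}(\mathcal K_{F_S})=\{\pm1\}$.

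If $S$ is finite, then $\varepsilon>0$. On $E$ we have $(RT_\varepsilon)^2=T_\varepsilon$, which rotates some circle by an irrational multiple of $\pi$. There is thus a nonperiodic point, and Lemma B.2 gives $\mathrm{Sp}_{\rm ap}(\mathcal K_{F_S})=\mathbb T$.

Take $\mathcal U$ and $\mathcal V$ to be disjoint open balls about $\mathbb T$ and $\{\pm1\}$ in $\mathcal M_{\rm H}$. □

### B.4 Smooth maps of the interval

**Theorem B.5.** *Theorem 2.1(ii) holds for $\Omega_{[0,1]}$. It remains true for exact data, and with any Lipschitz constant $L>1$ in place of $2$.*

We need one estimate.

**Lemma B.6.** *Let $G$ be an increasing $C^1$ diffeomorphism of $[0,1]$, and let $a$ be the minimum of $G'$ over its fixed points. Then $\rho(\mathcal K_G)\le a^{-1/2}$.*

*Proof.* Let $0<t<a$. The compact set $\{G'\le t\}$ contains no fixed point, so $|G(x)-x|\ge\eta$ on it for some $\eta>0$. Orbits are monotone, so each visits this set at most $1/\eta$ times. By the chain rule, $(G^n)'\ge Ct^n$ on $[0,1]$, with $C>0$ independent of $n$. A change of variables gives $\|\mathcal K_G^n\|^2\le C^{-1}t^{-n}$, so $\rho(\mathcal K_G)\le t^{-1/2}$. Now let $t\uparrow a$. □

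*Proof of Theorem B.5.*

**Step 1: The family and condition (a).** Fix $0<\delta\le1/4$. Choose a smooth function $\beta:\mathbb R\to[0,1]$, supported in $(1,4)$, with $\beta=1$ on $[2,3]$ and $|\beta'|\le4$. Set $F_S(0)=0$ and, for $0<x\le1$,

$$b_S(x)=\sum_{m\in S}\beta\big(4^{-m}\log(1/x)\big),\qquad F_S(x)=x\,\big(1-\delta\, b_S(x)\big).\tag{2}$$

The summands have disjoint supports that accumulate only at $0$. So (a) holds at every point, and $b_S$ is smooth on $(0,1]$ and vanishes near $1$. Since $0\le b_S\le1$ and $|xb_S'(x)|\le1$,

$$1-2\delta\le F_S'=1-\delta\,(b_S+xb_S')\le1+\delta.$$

Thus $F_S\in\Omega_{[0,1]}$. For small $\delta$, both $F_S$ and $F_S^{-1}$ are $L$-Lipschitz.

**Step 2: Condition (b).** If $S$ is finite, then $F_S$ is a diffeomorphism equal to the identity near both endpoints. At an interior fixed point, $b_S$ takes its minimum value $0$, so $b_S'=0$ and $F_S'=1$. Lemma B.6 gives $\rho(\mathcal K_{F_S})\le1$.

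Suppose that $S$ is infinite. For $m\in S$, we have $F_S(x)=(1-\delta)x$ on $[e^{-3\cdot4^m},e^{-2\cdot4^m}]$, and the ratio of these endpoints is unbounded. For each $n$ there is therefore an interval $J$ of positive length on which $F_S^n(x)=(1-\delta)^nx$. Since $\mathcal K_{F_S}^n\mathbf 1_{F_S^n(J)}=\mathbf 1_J$, we get $\|\mathcal K_{F_S}^n\|\ge(1-\delta)^{-n/2}$. Hence $\rho(\mathcal K_{F_S})\ge(1-\delta)^{-1/2}$.

Choose $1<\tau<(1-\delta)^{-1/2}$, and apply Lemma B.3 with

$$\mathcal U=\{Z:\max_{z\in Z}|z|<\tau\},\qquad\mathcal V=\{Z:\max_{z\in Z}|z|>\tau\}.\qquad\square$$

This completes the proof of Theorem 2.1.

### B.5 Smoothness at the endpoints removes the barrier

**Proposition B.7.** *On the class of $C^1$ diffeomorphisms $F$ of the closed interval $[0,1]$ with $F$ and $F^{-1}$ 2-Lipschitz, some sequence of deterministic algorithms converges to $\mathrm{Sp}_{\rm ap}(\mathcal K_F)$.*

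*Proof.* Put $G=F^2$, which is increasing. Let $a$ and $b$ be the minimum and maximum of $G'$ over the fixed points of $G$.

**Step 1: The spectrum.** If $F=\mathrm{id}$, the spectrum is $\{1\}$. If $G=\mathrm{id}\ne F$, it is $\{\pm1\}$, with eigenfunctions $1$ and $x-F(x)$. Otherwise we claim that

$$\mathrm{Sp}_{\rm ap}(\mathcal K_F)=\mathcal A(a,b):=\{z:b^{-1/4}\le|z|\le a^{-1/4}\}.$$

Lemma B.6, applied to $G$ and $G^{-1}$, gives the inclusion $\subset$.

For the converse, let $J$ be a component of $\{x:G(x)\ne x\}$. Its points tend to one endpoint $q$ under $G$, and to the other endpoint $p$ under $G^{-1}$. In particular, $G'(q)\le1\le G'(p)$. A short closed interval $I\subset J$ has pairwise disjoint images $I_k=F^k(I)$, $k\in\mathbb Z$. For increasing $F$ this holds because orbits are strictly monotone. For decreasing $F$ the even images move monotonically, and the odd ones lie on the other side of the fixed point of $F$. By the mean value theorem,

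$$|I_k|^{1/k}\to G'(q)^{1/2},\qquad |I_{-k}|^{1/k}\to G'(p)^{-1/2}\qquad(k\to\infty).$$

Let $z\in\mathcal A(G'(q),G'(p))$ and $g_N=\sum_{|k|\le N}z^k\mathbf 1_{I_k}$. By these limits, the increasing sequence $\sigma_N=\|g_N\|^2$ grows subexponentially. Telescoping gives

$$\|(\mathcal K_F-z)g_N\|^2=|z|^{-2N}|I_{-N-1}|+|z|^{2N+2}|I_N|\le|z|^2(\sigma_{N+1}-\sigma_{N-1}).$$

If $z\notin\mathrm{Sp}_{\rm ap}(\mathcal K_F)$, it follows that $\sigma_{N+1}\ge(1+\kappa)\sigma_{N-1}$ for some $\kappa>0$ and all $N\ge1$, a contradiction.

So $\mathrm{Sp}_{\rm ap}(\mathcal K_F)$ contains each annulus $\mathcal A(G'(q),G'(p))$, and each of these contains $\mathbb T$. A fixed point with $G'<1$ occurs as $q$ for some $J$, and one with $G'>1$ occurs as $p$. The annuli therefore cover $\mathcal A(a,b)$.

**Step 2: The algorithm.** Using the Lipschitz bound, compute $F$ and $G$ to within $n^{-2}$ at the points $i/n$. Mark the cell $[i/n,(i+1)/n]$ if the computed value of $|G(i/n)-i/n|$ is at most $6/n$. Since $G-\mathrm{id}$ is 5-Lipschitz, every cell containing a fixed point is marked. As $n\to\infty$, marked cells accumulate only at fixed points.

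The computed difference quotient of $G$ on a cell is within $2/n$ of a value of $G'$ there. Let $a_n$ and $b_n$ be the least and greatest quotients over marked cells, truncated to $[1/4,4]$. Continuity of $G'$ on $[0,1]$ gives $a_n\to a$ and $b_n\to b$.

Return $\{1\}$ if all the computed values of $F$ are within $n^{-2}$ of the identity. Failing that, return $\{\pm1\}$ if the same is true of $G$. Otherwise return $\mathcal A(a_n,b_n)$. Both tests are correct for large $n$, so the outputs converge by Step 1. □
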